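# Global Optimality and Convergence Rates for Joint Affine Chance Constraints above Level One Half under Gaussian Mixtures with Log-Concave Log-Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Chu, de Oliveira and van Ackooij proposed a Feasible and a Penalty method for linear programs with a joint affine chance constraint. Assuming a $C^{1,1}$ probability function, they proved that cluster points are critical. We strengthen this conclusion to global optimality for Gaussian scale mixtures whose scale has a log-concave logarithm. This class contains the Gaussian, Student-t, symmetric Laplace and symmetric generalized hyperbolic distributions. We first prove that the feasible set is convex at every reliability level $p\ge 1/2$, in every dimension. Suppose next that $p>1/2$, that a strictly feasible point exists, and that the oracle is exact. After an elementary reformulation, both methods then approach the global optimal value at rate $O(1/\nu)$ in the number $\nu$ of serious steps. The Penalty method needs a large enough penalty parameter and a starting point of probability above $1/2$. If no random inequality is redundant at some solution, the whole sequence of stability centers converges linearly. The threshold is sharp: for every $p<1/2$, there is a Laplace instance on which both methods stop at a KKT point that is not a local minimizer.

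**Keywords:** Joint chance constraints; Gaussian scale mixtures; Ehrhard's inequality; Global optimality; Linear convergence.

## 1 Introduction

We study the problem

$$\begin{aligned}\min_{x\in X}\quad & c^\top x\\ \text{s.t.}\quad & \varphi(x):=\mathbb P(W\xi\le Hx+h)\ge p,\end{aligned}\tag{P}$$

where $X\subset\mathbb R^n$ is a compact polyhedron, $W\in\mathbb R^{d\times m}$, $H\in\mathbb R^{d\times n}$ and $h\in\mathbb R^d$. The random vector is a Gaussian scale mixture,

$$\xi=\mu+S\,LZ. \tag{1}$$

Here $L$ is nonsingular, $Z$ is standard Gaussian in $\mathbb R^m$, and the scale $S>0$ is independent of $Z$. Such vectors are elliptically symmetric.

Chu, de Oliveira and van Ackooij [6] designed two methods for (P) under elliptically symmetric uncertainty. Both linearize the copula of $W\xi$ and keep its marginal distribution functions. Theorems 3 and 4 of [6] assume that the joint and marginal distribution functions are $C^{1,1}$. They show that cluster points of the Feasible method are critical, and that those of the Penalty method are critical for the penalized problem. They give neither a rate nor convergence of the whole sequence, and the Penalty method may end at an infeasible point. Global optimality is asserted in [6] only for log-concave distributions.

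The main obstacle to a stronger statement is the possible nonconvexity of the feasible set. Convexity holds at every level $p$ for log-concave distributions, by Prékopa's theorem [17]. It holds more generally for Borell's convex measures [4], which include the Student-t distributions. The recent Ehrhard-type inequalities of Byczkowski, Małecki and Żak [5], for Student and some other radial measures, also give convexity at every level. No statement valid at all levels can cover the symmetric Laplace family, which is one of the four families implemented in [6]; see Proposition 8.

Other results restrict either the level or the sets. Eventual convexity theorems for elliptical distributions [13, 20] apply above a threshold that depends on the data and may deteriorate with the dimension. Generalized hyperbolic distributions are treated in this way in [22], for separable constraints. In convex geometry, Brunn–Minkowski inequalities are known for a large class of rotationally invariant measures when the sets are origin-symmetric [7], and for Gaussian mixtures under an additional hypothesis on the sets [15]. The polyhedra in (P) need not have any symmetry.

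We show that the single threshold $1/2$ works whenever $\log S$ is log-concave. The contributions are the following.

- The feasible set of (P) is convex for every such $S$, every $W$ and every $p\ge1/2$ (Theorem 2). For the Gaussian and Student-t distributions this follows from [4, 17]. To our knowledge it is new for the class, and already for the Laplace distribution.
- Let $p>1/2$, let a strictly feasible point exist, and let (P) be prepared as in Remark 1. Then the Feasible method, with an exact oracle, converges in value to the global optimum at rate $O(1/\nu)$. If no random inequality is redundant at some solution, its stability centers converge linearly to a global minimizer (Theorem 6).
- The same holds for the Penalty method, provided the fixed penalty parameter is large enough and $\varphi(x^0)>1/2$ (Theorem 7).
- These conclusions can fail at every $p<1/2$. They can also fail at every $p>1/2$ if the condition on $S$ is dropped (Proposition 8).

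No smoothness of $\varphi$ is assumed, since we verify it directly. General criteria for Lipschitz gradients of probability functions are developed in [18].

The convexity proof starts from Ehrhard's inequality [8] at each fixed scale. Averaging over scales does not preserve quasi-concavity in general. We control the average by a one-dimensional transport in the variable $\log S$. Proving a Brunn–Minkowski inequality through its second variation is a known strategy; see [7, 12]. The new ingredients are the choice of transport in Proposition 11 and the estimate in Lemma 10, where the level $1/2$ enters.

The rate analysis adapts known arguments to a constraint function that need not be convex. These are comparison along a segment [16], the analysis of moving balls methods [1, 2], and the use of error bounds [3]. Deriving quadratic growth from strong concavity properties of a distribution function goes back to Henrion and Römisch [10].

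Section 2 states the assumptions and the convexity theorem. Section 3 recalls the two methods and states their convergence theorems. Section 4 gives the counterexamples, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Probability function and feasible set

Write $y(x):=Hx+h$ and $F(y):=\mathbb P(W\xi\le y)$, so that $\varphi=F\circ y$. Let $F_j$ be the $j$-th marginal distribution function and $f_j$ its density. We denote the feasible set of (P) by $\mathcal F$, its optimal value by $f^*$, and its solution set by $X^*$.

### 2.1 Regularity assumptions

**Assumption 1.** *The following conditions hold:*

*A.1 $X$ is a compact polyhedron, $p\in(1/2,1)$, and some $x^s\in X$ satisfies $\sigma:=\varphi(x^s)-p>0$.*

*A.2 The vector $\xi$ has the form (1), where either $S$ is constant or $\log S$ has a log-concave density.*

*A.3 The rows of $W$ are nonzero, and none is a positive multiple of another.*

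*A.4 $W\mu<y(x)$ for every $x\in X$.*

Table 1 lists some distributions that satisfy A.2. No moment condition is required.

Table 1: Examples covered by A.2. The last column is given up to an additive constant.

| Distribution of $\xi$ | Scale | Log-density of $\log S$ at $t$ |
|---|---|---|
| Gaussian | $S=1$ | degenerate |
| Student-t, $k>0$ degrees of freedom | $k/S^2\sim\chi^2_k$ | $-kt-\tfrac k2e^{-2t}$ |
| Symmetric Laplace | $S^2\sim\mathrm{Exp}(1)$ | $2t-e^{2t}$ |
| Symmetric generalized hyperbolic, including variance-gamma and normal inverse Gaussian | $S^2$ generalized inverse Gaussian | $k_0t-k_1e^{-2t}-k_2e^{2t}$, with $k_1,k_2\ge0$ |
| Slash | $\log S$ exponential | $-kt$ on $[0,\infty)$ |
| Normal–lognormal | $\log S$ Gaussian | $-k(t-t_0)^2$ |

Replace $\xi$ by $SZ$, $W$ by $WL$ and $h$ by $h-W\mu$, and divide each inequality by the norm of its row. This changes neither $\varphi$ nor the functions $F_j\circ y_j$, so it does not affect the algorithms. From now on,

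$$\xi=SZ,\qquad \|w_j\|=1\quad(j=1,\dots,d),$$

where $w_j^\top$ is the $j$-th row of $W$. Condition A.4 then says that $Y:=y(X)$ lies in $\mathcal O:=(0,\infty)^d$.

*Remark 1 (A.3 and A.4 can always be arranged).* Feasible points satisfy $y_j(x)\ge F_j^{-1}(p)>0$. Adding these linear constraints to $X$, as the implementation in [6, Section 4.1] already does, gives A.4. A zero row is a deterministic constraint and can be moved into $X$. A group of equal rows can be replaced by one row whose threshold is a new variable, bounded below by $F_j^{-1}(p)$ and above by each threshold of the group. Opposite rows and rank-deficient matrices are allowed.

*Remark 2 (Strict feasibility).* The KKT conclusion of [6, Theorem 3] requires a feasible point $\hat x$ with $\varphi(\hat x)>p$ or $\nabla\varphi(\hat x)\notin N_X(\hat x)$, where $N_X$ is the normal cone. Either condition yields a point $x^s$ as in A.1.

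The next lemma, proved in Appendix A, supplies the smoothness assumed in [6].

**Lemma 1.** *Suppose that A.3 holds, and let $S>0$ be arbitrary. Then $F$ is differentiable on $\mathcal O$ with locally Lipschitz gradient, and*

$$0\le\partial_jF(y)\le f_j(y_j),\qquad y^\top\nabla F(y)>0\qquad(y\in\mathcal O).$$

*Each $f_j$ is positive, nonincreasing and locally Lipschitz on $(0,\infty)$.*

### 2.2 Convexity above level one half

The following theorem is proved in Appendix B.

**Theorem 2 (Convexity).** *Suppose that A.2 holds. For every matrix $W$ and every $p\in[1/2,1)$, the set $\{y\in\mathbb R^d:\mathbb P(W\xi\le y)\ge p\}$ is convex. In particular, the feasible set of* (P) *is convex.*

It has a geometric form.

**Corollary 3.** *Suppose that A.2 holds and $p\in[1/2,1)$. If $K_0,K_1\subset\mathbb R^m$ are convex and $\mathbb P(\xi\in K_i)\ge p$ for $i=0,1$, then $\mathbb P(\xi\in(1-t)K_0+tK_1)\ge p$ for all $t\in(0,1)$.*

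*Proof.* The closure of $K_t:=(1-t)K_0+tK_1$ is either $\mathbb R^m$ or a countable intersection of half-spaces $\{w_j^\top z\le y_j^t\}$, where $y^t_j:=\sup_{z\in K_t}w_j^\top z$. Since $y_j^t=(1-t)y_j^0+ty_j^1$, both $y_j^0$ and $y_j^1$ are finite. Apply Theorem 2 to the first $d$ half-spaces and let $d\to\infty$. The boundary of $K_t$ has probability zero because $\xi$ has a density. □

The algorithms work with $\varphi$ itself, which need not be concave. The next estimate, also proved in Appendix B, takes the place of concavity.

**Lemma 4.** *Suppose that Assumption 1 holds, and fix $p_0\in(1/2,p]$. There is $\chi\in(0,1]$ such that*

$$\varphi\big(x+\alpha(x'-x)\big)\ge q+\chi\alpha\big(\varphi(x')-q\big)\tag{2}$$

*whenever $q\in[p_0,p]$, $\alpha\in[0,1]$, and $x,x'\in X$ satisfy $\varphi(x)\ge q$ and $\varphi(x')\ge q$.*

**Definition 1 (Criticality, [6]).** A point $\bar x\in X$ is critical if $0\in\vartheta c-(1-\vartheta)\nabla\varphi(\bar x)+N_X(\bar x)$ for some $\vartheta\in[0,1]$, with $\vartheta=1$ when $\varphi(\bar x)>p$ and $\vartheta=0$ when $\varphi(\bar x)<p$.

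**Corollary 5.** *Under Assumption 1, every critical point $\bar x$ with $\varphi(\bar x)>1/2$ is a global minimizer of* (P).

*Proof.* If $\varphi(\bar x)>p$, then $\bar x$ minimizes $c^\top x$ over $X$. Otherwise apply (2) with $q=p_0=\varphi(\bar x)$ and let $\alpha\downarrow0$. This gives

$$\nabla\varphi(\bar x)^\top(x'-\bar x)\ge\chi(\varphi(x')-q)\ge0\qquad(x'\in\mathcal F).$$

The left side is positive for $x'=x^s$, which excludes $\vartheta=0$. Hence $\varphi(\bar x)=p$ and $\vartheta>0$. For every $x'\in\mathcal F$, we then have $\vartheta c^\top(x'-\bar x)\ge(1-\vartheta)\nabla\varphi(\bar x)^\top(x'-\bar x)\ge0$. □

Linear convergence needs one more condition.

**Definition 2 (Irredundancy).** A vector $y\in\mathcal O$ is irredundant if, for each $i$, some $z\in\mathbb R^m$ satisfies $w_i^\top z=y_i$ and $w_j^\top z<y_j$ for all $j\ne i$.

*Remark 3.* Every $y\in\mathcal O$ is irredundant if $W$ has full row rank. The same is true if $W$ stacks $\widetilde W$ and $-\widetilde W$, with $\widetilde W$ of full row rank. In both cases, choose $z$ with $w_i^\top z=y_i$ and $w_j^\top z=0$ whenever $w_j\ne\pm w_i$. These two cases include the matrices $W$ of all three benchmark models in [6].

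## 3 Solution methods

We use the methods of [6] unchanged. As in the convergence analysis given there, the stopping tolerance is zero and the oracle returns $\varphi$ and $\nabla\varphi$ exactly.

### 3.1 Common local model

Let $\hat x^\nu$ be the stability center after $\nu$ serious steps, with $\hat x^0=x^0$. Choose any $v^\nu\in[0,1]^d$ such that

$$\sum_{j=1}^d v_j^\nu f_j\big(y_j(\hat x^\nu)\big)\nabla y_j(\hat x^\nu)=\nabla\varphi(\hat x^\nu).$$

By Lemma 1, the ratios $\partial_jF/f_j$ provide one solution. The model of $p-\varphi$ is

$$M_\nu(x):=p-\varphi(\hat x^\nu)-\sum_{j=1}^dv_j^\nu\big[F_j(y_j(x))-F_j(y_j(\hat x^\nu))\big].$$

In [6], trial points are only required to be stationary for the master problems below and to satisfy a descent test. Under Assumption 1, each master problem has exactly one stationary point, namely its minimizer; see Lemma 12.

### 3.2 Feasible method

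**Algorithm 1** (Feasible method, [6, Algorithm 2]). Choose $x^0\in\mathcal F$, parameters $\delta,\ell_0,\ell_{\max}>0$, and $\beta>1$. For $k=0,1,\dots$:

1. Compute $x^{k+1}$ by solving
$$\min_{x\in X}\ c^\top x+\frac\delta2\|x-\hat x^\nu\|^2\quad\text{s.t.}\quad M_\nu(x)+\frac{\ell_k}2\|x-\hat x^\nu\|^2\le0.\tag{MP-Feas}$$
2. If $x^{k+1}=\hat x^\nu$, stop.
3. If $\varphi(x^{k+1})\ge p$, make a serious step: set $\hat x^{\nu+1}=x^{k+1}$, increase $\nu$, and choose $\ell_{k+1}\in(0,\ell_{\max}]$. Otherwise make a null step: set $\ell_{k+1}=\beta\ell_k$.

The next theorem is proved in Appendix D. Here and in Theorem 7, the constants depend on the instance and on the parameters of the method, but not on $\nu$.

**Theorem 6 (Feasible method).** *Suppose that Assumption 1 holds. Then:*

*i) Algorithm 1 is well defined and all its stability centers are feasible. It either stops at a global minimizer of* (P) *or makes infinitely many serious steps.*

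*ii) In the second case, there is $C>0$ such that $0\le c^\top\hat x^\nu-f^*\le C/\nu$ for all $\nu\ge1$. Every cluster point of $(\hat x^\nu)$ is a global minimizer.*

*iii) If, in addition, $y(x^*)$ is irredundant for some $x^*\in X^*$, then there are $\bar x\in X^*$, $C>0$ and $\eta\in(0,1)$ such that $\|\hat x^\nu-\bar x\|\le C\eta^\nu$ for all $\nu$.*

### 3.3 Penalty method

For $r>0$, let $\psi_r(x):=c^\top x+r[p-\varphi(x)]_+$ and $\psi^M_{r,\nu}(x):=c^\top x+r[M_\nu(x)]_+$, where $[t]_+:=\max\{t,0\}$.

**Algorithm 2** (Penalty method, [6, Algorithm 3]). Choose $x^0\in X$, parameters $r,\mu_0,\mu_{\max}>0$, $\gamma\in(0,1)$, and $\beta>1$. For $k=0,1,\dots$:

1. Compute $x^{k+1}$ by solving
$$\min_{x\in X}\ \psi^M_{r,\nu}(x)+\frac{r\mu_k}2\|x-\hat x^\nu\|^2.\tag{MP-Pen}$$
2. If $x^{k+1}=\hat x^\nu$, stop.
3. If $\psi_r(x^{k+1})\le\psi_r(\hat x^\nu)-\frac\gamma2\|x^{k+1}-\hat x^\nu\|^2$, make a serious step: set $\hat x^{\nu+1}=x^{k+1}$, increase $\nu$, and choose $\mu_{k+1}\in(0,\mu_{\max}]$. Otherwise make a null step: set $\mu_{k+1}=\beta\mu_k$.

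The next theorem is proved in Appendix E.

**Theorem 7 (Penalty method).** *Suppose that Assumption 1 holds and $\varphi(x^0)>1/2$. There is a finite $\bar r$, depending only on* (P) *and $\varphi(x^0)$, such that for every $r>\bar r$:*

*i) Algorithm 2 is well defined. It either stops at a global minimizer of* (P) *or makes infinitely many serious steps.*

*ii) In the second case, there is $C>0$ such that $|c^\top\hat x^\nu-f^*|+[p-\varphi(\hat x^\nu)]_+\le C/\nu$ for all $\nu\ge1$. Every cluster point of $(\hat x^\nu)$ is a global minimizer of* (P).

*iii) If, in addition, $y(x^*)$ is irredundant for some $x^*\in X^*$, then there are $\bar x\in X^*$, $C>0$ and $\eta\in(0,1)$ such that $\|\hat x^\nu-\bar x\|\le C\eta^\nu$ for all $\nu$.*

*Remark 4 (Oracle calls).* The proofs show that null steps occur only while $\ell_k$, or $\mu_k$, is below a fixed constant. Suppose that the values chosen after serious steps are bounded away from zero. Then each serious step costs a bounded number of oracle calls. Accuracy $\varepsilon$ is reached after $O(1/\varepsilon)$ calls in case ii), and after $O(\log(1/\varepsilon))$ calls in case iii).

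*Remark 5 (Proximal method).* The acceptance test of the Proximal method of [19], as stated in [6, Algorithm 1], prevents $[p-\varphi(\hat x^\nu)]_+$ from increasing. Its final center, or each cluster point of its centers, is critical by [6, Theorem 2]. If Assumption 1 holds and $\varphi(x^0)>1/2$, Corollary 5 shows that these points are global minimizers.

## 4 Illustrations of sharpness

**Proposition 8.** *In each case below there is an instance of* (P)*, with $n=2$ and $W$ nonsingular, that has a nonconvex feasible set and a KKT point $x^0$ which is not a local minimizer.*

*i) The level $p\in(0,1/2)$ is arbitrary, $\xi$ is symmetric Laplace in $\mathbb R^3$, and Assumption 1 holds except for the condition $p>1/2$.*

*ii) The level $p\in(1/2,1)$ is arbitrary, $S$ takes two values, and Assumption 1 holds except for the condition on $S$.*

*Started at $x^0$, Algorithm 1 stops immediately. So does Algorithm 2 for all large $r$.*

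*Proof.* In each case we restrict $F$ to two positive parameters and obtain a $C^2$ function $f(s,t)$. We find a point $(s_0,t_0)$ at which

$$f=p,\qquad f_t>0,\qquad f_{ss}-2b f_{st}+b^2f_{tt}>0,\quad\text{where } b:=f_s/f_t.\tag{3}$$

This suffices. Set $\varphi(x)=f(s_0+x_1,\,t_0-bx_1+x_2)$ and $c=(0,1)$, and let $X$ be a small square centered at $x^0=0$. Then $\nabla\varphi(0)=(0,f_t)$, so $0$ is a KKT point with multiplier $1/f_t$.

By (3), $\varphi(\pm x_1,0)>p$ for small $x_1\neq0$. For such $x_1$ and small $x_2<0$, the points $(\pm x_1,x_2)$ are feasible while $(0,x_2)$ is not. This proves strict feasibility and nonconvexity, and shows that $0$ is not a local minimizer.

By Lemma 1, $M_0$ is convex on $X$. Moreover, $M_0(0)=0$ and $\nabla M_0(0)=-\nabla\varphi(0)$. Hence $0$ is the unique solution of (MP-Feas), and of (MP-Pen) when $r\ge1/f_t$.

*Case i).* The variable $T:=1/S$ has density $2u^{-3}e^{-1/u^2}$, so $\mathbb ET<\infty$. Let $w_1^\top w_2=\varrho\in(-1,1)$, and let $w_3$ be orthogonal to $w_1$ and $w_2$. Put $k(s):=\mathbb P(w_1^\top Z\le s,\ w_2^\top Z\le s)$. With $\Phi$ the standard normal distribution function,

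$$k(0)=\frac14+\frac{\arcsin\varrho}{2\pi},\qquad k'(s)=2\Phi'(s)\,\Phi\Big(s\sqrt{\tfrac{1-\varrho}{1+\varrho}}\Big).$$

In particular, $k''(0)>0$. Choose $\varrho$ so that $p<k(0)<2p$, and let

$$f(s,t):=F(s,s,t)=\mathbb E\big[k(Ts)\Phi(Tt)\big].$$

The function $f(0,\cdot)$ increases on $(0,\infty)$ from $k(0)/2$ to $k(0)$. For small $s>0$, the equation $f(s,t)=p$ therefore has a solution $t$ in a fixed compact subset of $(0,\infty)$. Along these solutions, $f_s$, $f_{st}$ and $f_{tt}$ stay bounded, and $f_t$ stays away from zero. On the other hand,

$$f_{ss}=2\int_0^\infty k''(u)\,\Phi(ut/s)\,e^{-s^2/u^2}\,\frac{du}u\longrightarrow+\infty\qquad(s\downarrow0).$$

Indeed, $k''$ is bounded below by a positive constant on some $(0,u_0]$, where Fatou's lemma applies, and $|k''(u)|/u$ is integrable on $[u_0,\infty)$. Thus (3) holds for small $s_0$.

*Case ii).* Fix $\alpha\in(p,1)$. Let $T=1$ with probability $\alpha$, and $T=\varepsilon$ otherwise. With $W=I_{N+1}$,

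$$f(s,t):=F(s/\varepsilon,\dots,s/\varepsilon,t)=\alpha\,\Phi(s/\varepsilon)^N\Phi(t)+(1-\alpha)\,\Phi(s)^N\Phi(\varepsilon t).$$

As $\varepsilon\downarrow0$, this converges locally in $C^2$ on $(0,\infty)^2$ to $\tilde f(s,t):=\alpha\Phi(t)+\frac{1-\alpha}2\Phi(s)^N$.

For large $N$, define $t_N$ by $\tilde f(1,t_N)=p$. Then $t_N\to\Phi^{-1}(p/\alpha)>0$. At $(1,t_N)$ we have $\tilde f_{st}=0$, the ratio $\tilde f_{tt}/\tilde f_t^{\,2}$ stays bounded, and

$$\frac{\tilde f_{ss}}{\tilde f_s^{\,2}}=\frac{2}{(1-\alpha)\Phi(1)^N}\Big(1-\frac1N-\frac{\Phi(1)}{N\Phi'(1)}\Big)\longrightarrow+\infty.$$

So $\tilde f$ satisfies (3) for some $N$. For small $\varepsilon$, $f$ satisfies (3) at a nearby point. □

## 5 Conclusion

When $\log S$ is log-concave, problem (P) is convex at every level $p\ge1/2$. No smaller threshold works for the whole class. Under Assumption 1, the Feasible and Penalty methods of [6], suitably initialized and with a large enough penalty, solve (P) globally at rate $O(1/\nu)$. Under irredundancy they converge linearly.

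The theorems of [6] still apply to a wider range of distributions and levels, with the weaker conclusion of criticality. Our analysis does not cover sampling errors in the oracle, or elliptical distributions that are not Gaussian scale mixtures. We have not estimated how the rate constants depend on the dimensions.

## Appendix A Preliminary results

### Notation

Let $g:=\Phi'$, $T:=1/S$, and

$$K(y):=\{z:Wz\le y\},\qquad G(y):=\mathbb P(Z\in K(y)),\qquad\Gamma:=\Phi^{-1}\circ G.$$

Then $F(y)=\mathbb E\,G(Ty)$, and $0<G<1$ on $\mathcal O$. The letters $C$ and $\kappa$ denote positive constants whose values may change. We use four known facts.

**(F1)** (Ehrhard [8].) For convex $K_0,K_1\subset\mathbb R^m$ of Gaussian measure in $(0,1)$, and $t\in[0,1]$,

$$\Phi^{-1}\big(\mathbb P(Z\in(1-t)K_0+tK_1)\big)\ge(1-t)\Phi^{-1}\big(\mathbb P(Z\in K_0)\big)+t\,\Phi^{-1}\big(\mathbb P(Z\in K_1)\big).$$

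Since $(1-t)K(y)+tK(y')\subset K((1-t)y+ty')$, the function $\Gamma$ is concave on $\mathcal O$.

**(F2)** (McCann [14]; see [21, Theorem 5.15].) Let $\mathrm{Ent}$ denote entropy relative to the standard Gaussian measure, and $\mathcal W_2$ the quadratic Wasserstein distance. Let $P_0,P_1$ be absolutely continuous probability measures with finite second moments. If $(Z_0,Z_1)$ is their optimal coupling and $P_{1/2}$ is the law of $(Z_0+Z_1)/2$, then

$$\mathrm{Ent}(P_{1/2})\le\tfrac12\mathrm{Ent}(P_0)+\tfrac12\mathrm{Ent}(P_1)-\tfrac18\mathcal W_2(P_0,P_1)^2.$$

**(F3)** (Hoffman [11].) The distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation of the system.

**(F4)** A function with locally Lipschitz gradient on an open convex set has a symmetric Hessian almost everywhere. If this Hessian is negative semidefinite almost everywhere, the function is concave. If it is at most $-\kappa I$, the function is strongly concave. This follows from Rademacher's theorem and mollification.

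Call $y\in\mathcal O$ *regular* if $\nabla G$ is differentiable at $ty$ for almost every $t>0$.

*Proof of Lemma 1.* Put $r_{ij}:=w_i^\top w_j$. Conditioning on $w_i^\top Z$ gives

$$G(y)=\int_{-\infty}^{y_i}g(s)\,\mathbb P\big((w_j-r_{ij}w_i)^\top Z\le y_j-r_{ij}s\ \text{ for all }j\ne i\big)\,ds.$$

By A.3, $r_{ij}<1$ for $j\neq i$. If $r_{ij}=-1$, the $j$-th condition reads $0\le y_j+s$, which holds for $s$ near $y_i$. We obtain the classical formula (see [9])

$$\partial_iG(y)=g(y_i)G_i(y),\qquad G_i(y):=\mathbb P\big((w_j-r_{ij}w_i)^\top Z\le y_j-r_{ij}y_i\ \text{ whenever }|r_{ij}|<1\big).$$

Each random variable in $G_i$ has a bounded density, so $G_i$ is globally Lipschitz.

Fix $s>0$. On $\{y:\min_jy_j\ge s\}$, both $\|\nabla G\|$ and the Lipschitz constant of $\nabla G$ are at most $Ce^{-s^2/4}$, with $C$ depending only on $W$. On this set, the maps $y\mapsto t\nabla G(ty)$ are therefore bounded and Lipschitz uniformly in $t>0$. Hence $\nabla F(y)=\mathbb E[T\nabla G(Ty)]$, and $\nabla F$ is locally Lipschitz.

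The case $d=1$ gives $f_j(s)=\mathbb E[Tg(Ts)]$ and its stated properties. Since $0\le G_j\le1$, we get $0\le\partial_jF\le f_j$. Finally, $K(y)$ has nonempty interior and is not $\mathbb R^m$, so it has a facet. For the corresponding index $i$ we have $G_i(y)>0$. Thus $y^\top\nabla G(y)>0$ on $\mathcal O$, and the same follows for $F$. □

The regular points form a cone. Its complement in $\mathcal O$ is null, by the theorems of Rademacher and Fubini. If $T$ has a density, the uniform Lipschitz bound above and dominated convergence show that $\nabla F$ is differentiable at every regular $y$, with

$$\nabla^2F(y)=\mathbb E\big[T^2\nabla^2G(Ty)\big].\tag{4}$$

The integrand in (4) is bounded.

**Lemma 9.** *Suppose that A.3 holds and $y^\circ\in\mathcal O$ is irredundant. Then $-\log G$ is strongly convex on a ball around $y^\circ$.*

*Proof.* Take points $z_1,\dots,z_d$ as in Definition 2, and let $z_0:=0$. Choose $\varepsilon>0$ and a ball $\mathcal B\subset\mathcal O$ around $y^\circ$ such that, for $y\in\mathcal B$:

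- the $\varepsilon$-ball around $z_0$ lies in $K(y)$;
- for $i\ge1$, every inequality other than the $i$-th holds on the $\varepsilon$-ball around $z_i$, and $|y_i-y_i^\circ|\le\varepsilon/2$.

Define the 1-Lipschitz functions $\zeta_i(z):=[\varepsilon-\|z-z_i\|]_+$, and set $I_i(y):=\mathbb E[\zeta_i(Z)\mathbf 1_{K(y)}(Z)]$. On $\mathcal B$, $I_0$ is a positive constant. For $i\ge1$, $I_i$ depends only on $y_i$, and its derivative is bounded below by a positive constant.

Let $P_y$ be the law of $Z$ conditioned on $K(y)$, and let $m_i(y):=\int\zeta_i\,dP_y=I_i(y)/G(y)$. For $y,y'\in\mathcal B$,

$$|m_i(y)-m_i(y')|\le\mathcal W_2(P_y,P_{y'}),\qquad m_0\ge I_0,\qquad 0\le m_i\le\varepsilon.$$

Since $I_i=I_0m_i/m_0$, it follows that $\|y-y'\|\le C\,\mathcal W_2(P_y,P_{y'})$.

Now apply (F2) to $P_y$ and $P_{y'}$, whose entropies are $-\log G(y)$ and $-\log G(y')$. The midpoint measure is concentrated on $K(\frac{y+y'}2)$. By Jensen's inequality its entropy is at least $-\log G(\frac{y+y'}2)$. Therefore

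$$-\log G\big(\tfrac{y+y'}2\big)\le-\tfrac12\log G(y)-\tfrac12\log G(y')-\kappa\|y-y'\|^2.$$

As $G$ is continuous, this proves strong convexity. □

## Appendix B Curvature of the probability function

In Lemma 10 and Proposition 11, we assume that A.3 holds and that $\log T$ has a log-concave density $\varpi=e^{-U}$. Let $I$ be the interior of its support. For $\tau\in I$ and $y\in\mathcal O$, put

$$\Lambda(\tau):=\int_\tau^\infty\varpi,\qquad a(\tau):=\Gamma(e^\tau y),\qquad\Theta(\tau,y):=a(\tau)+2\Lambda(\tau)\frac{g(a(\tau))}{\Phi(a(\tau))}.$$

Then $F(y)=\int_I\varpi\,\Phi(a)$. Lemma 1, applied with $S=1$, shows that $a'>0$.

**Lemma 10.** *If $F(y)\ge1/2$, then $\Theta(\tau,y)>0$ for every $\tau\in I$.*

*Proof.* This is clear if $a(\tau)\ge0$. Let $a(\tau)=-s<0$. Since $a$ is increasing,

$$\tfrac12\ge1-F(y)\ge(1-\Lambda(\tau))\,\Phi(s).$$

Hence $2\Lambda(\tau)\ge(2\Phi(s)-1)/\Phi(s)$. It therefore suffices to show that

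$$\Psi(s):=g(s)\big(2\Phi(s)-1\big)-s\,\Phi(s)\Phi(-s)>0\qquad(s>0).$$

Differentiation gives

$$\Psi'(s)=2g(s)^2-\Phi(s)\Phi(-s),\qquad\Psi''(s)=g(s)\big(2\Phi(s)-1-4sg(s)\big).$$

The last factor vanishes at $0$, has derivative $(4s^2-2)g(s)$, and tends to $1$. So $\Psi''$ is first negative and then positive. Since $\Psi'(0)=1/\pi-1/4>0$ and $\Psi'(\infty)=0$, the function $\Psi'$ is first positive and then negative. Together with $\Psi(0)=\Psi(\infty)=0$, this gives $\Psi>0$. □

**Proposition 11 (Tangential curvature).**

*i) If $y$ is regular, $F(y)\ge1/2$ and $\nabla F(y)^\top v=0$, then $v^\top\nabla^2F(y)v\le0$.*

*ii) Let $y^*$ be irredundant with $F(y^*)>1/2$. There is $\kappa>0$ such that $v^\top\nabla^2F(y)v\le-\kappa\|v\|^2$ for all regular $y$ near $y^*$ and all $v$ with $\nabla F(y)^\top v=0$.*

*Proof.* Fix a regular $y$ with $F(y)\ge1/2$. For $v\in\mathbb R^d$, set

$$b(\tau):=e^\tau\nabla\Gamma(e^\tau y)^\top v,\qquad\omega(\tau):=\varpi(\tau)g(a(\tau)).$$

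Then $\nabla F(y)^\top v=\int_I\omega b$ and $\nabla F(y)^\top y=\int_I\omega a'$. The functions $a'$, $b$ and $\omega$ are locally Lipschitz on $I$, and $\omega'=-(U'+aa')\omega$ almost everywhere.

For almost every $\tau$, let $Q$ be the bilinear form of $-\nabla^2\Gamma(e^\tau y)$, and write $Q(u):=Q(u,u)$. By (F1), $Q$ is positive semidefinite. The chain rule gives

$$Q(e^\tau y)=a'-a'',\qquad Q(e^\tau y,e^\tau v)=b-b',\tag{5}$$

$$-\varpi\,e^{2\tau}v^\top\nabla^2G(e^\tau y)v=\omega\big[ab^2+Q(e^\tau v)\big].\tag{6}$$

*Step 1: the transport.* Let $[\tau_0,\tau_1]\subset I$, and suppose for now that $\int_{\tau_0}^{\tau_1}\omega b=0$. Define

$$J(\tau):=\int_{\tau_0}^\tau\omega a',\qquad\theta(\tau):=-\frac1{J(\tau)}\int_{\tau_0}^\tau\omega b,\qquad\theta(\tau_0):=-\frac{b(\tau_0)}{a'(\tau_0)}.$$

Then $\theta(\tau_1)=0$. Define also

$$u:=e^\tau(v+\theta y),\qquad z:=\nabla\Gamma(e^\tau y)^\top u=b+\theta a',\qquad B:=2\theta b+\theta^2a'.$$

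Differentiating $J\theta$ yields

$$J\theta'=-\omega z,\qquad(J\theta^2)'=-\omega B.\tag{7}$$

The value $\theta(\tau)$ is a weighted average of the Lipschitz function $-b/a'$ over $[\tau_0,\tau]$. Hence $\theta$ is continuous at $\tau_0$ and $z=O(\tau-\tau_0)$. By (7), $\theta$ is Lipschitz on $[\tau_0,\tau_1]$.

*Step 2: an identity.* By (5),

$$Q(e^\tau v)=Q(u)+2\theta b'+\theta^2a''-B=Q(u)+B'-2\theta'z-B.$$

Also $b^2=z^2-a'B$. Using (7) and the formula for $\omega'$, we obtain almost everywhere

$$\omega\big[ab^2+Q(e^\tau v)\big]=\omega\Big[Q(u)+\Big(a+\frac{2\omega}J\Big)z^2\Big]+(\omega B)'-(U'-1)(J\theta^2)'.\tag{8}$$

The last two terms have nonnegative integrals. First, $B(\tau_1)=0$ and $B(\tau_0)=-b(\tau_0)^2/a'(\tau_0)$, so $\int_{\tau_0}^{\tau_1}(\omega B)'\ge0$. Second, $J\theta^2$ vanishes at both endpoints, and $U'$ is bounded and nondecreasing on $[\tau_0,\tau_1]$. Stieltjes integration by parts gives

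$$-\int_{\tau_0}^{\tau_1}(U'-1)(J\theta^2)'\,d\tau=\int_{\tau_0}^{\tau_1}J\theta^2\,dU'\ge0.$$

*Step 3: the coefficient of $z^2$.* By log-concavity, the ratio $\Lambda(\tau)/\varpi(\tau)=\int_0^\infty\varpi(\tau+s)/\varpi(\tau)\,ds$ is nonincreasing on $I$. For $\tau'\le\tau$ in $I$, it follows that

$$\varpi(\tau')\le\frac{\varpi(\tau')}{\Lambda(\tau')}\le\frac{\varpi(\tau)}{\Lambda(\tau)}.$$

Thus $J(\tau)=\int_{\tau_0}^\tau\varpi\,(\Phi\circ a)'\le\varpi(\tau)\Phi(a(\tau))/\Lambda(\tau)$, which means that $a+2\omega/J\ge\Theta$. Integrating (8) and using (6), we get

$$-\int_{\tau_0}^{\tau_1}\varpi\,e^{2\tau}v^\top\nabla^2G(e^\tau y)v\,d\tau\ \ge\ \int_{\tau_0}^{\tau_1}\omega\big[Q(u)+\Theta z^2\big]\,d\tau.\tag{9}$$

The integrand on the right is nonnegative by Lemma 10.

*Step 4: proof of i).* Let $\nabla F(y)^\top v=0$. Take compact intervals $I_k$ increasing to $I$, and set

$$v_k:=v-s_ky,\qquad s_k:=\int_{I_k}\omega b\Big/\int_{I_k}\omega a'.$$

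Then $s_k\to0$. Replacing $v$ by $v_k$ replaces $b$ by $b-s_ka'$, so (9) applies to $v_k$ on $I_k$. By (4) and bounded convergence, its left side tends to $-v^\top\nabla^2F(y)v$. This proves i).

*Step 5: proof of ii).* Fix $\tau^*\in I$. The vector $e^{\tau^*}y^*$ is irredundant, so Lemma 9 provides a ball around it. Choose a compact interval $I^*\subset I$ around $\tau^*$, and a compact neighbourhood $\mathcal N$ of $y^*$ on which $F>1/2$, such that $e^\tau y$ lies in that ball for $(\tau,y)\in I^*\times\mathcal N$.

Let $y\in\mathcal N$ be regular, and put $\lambda:=g(a)/\Phi(a)$. For almost every $\tau\in I^*$,

$$\kappa\|u\|^2\le u^\top\nabla^2(-\log G)(e^\tau y)\,u=\lambda Q(u)+\lambda(a+\lambda)z^2.$$

On $I^*\times\mathcal N$, the functions $a$ and $\lambda$ are bounded, while $\omega$ and $\Theta$ are continuous and positive. Hence $\omega[Q(u)+\Theta z^2]\ge\kappa\|u\|^2$ there, with a new constant.

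For the vector $v_k$ of Step 4, we have $\|u\|\ge e^\tau\operatorname{dist}(v,\mathbb Ry)$. Keeping only $I^*$ on the right of (9) and letting $k\to\infty$ gives

$$-v^\top\nabla^2F(y)v\ge\kappa\operatorname{dist}(v,\mathbb Ry)^2.$$

Finally, any $v'\in v+\mathbb Ry$ satisfies $v=v'-\frac{\nabla F(y)^\top v'}{\nabla F(y)^\top y}\,y$. Thus $\|v\|\le C\operatorname{dist}(v,\mathbb Ry)$ uniformly on $\mathcal N$, and ii) follows. □

### B.1 Proof of Theorem 2

*Proof.* Assume first that A.3 holds, and let $q\in(1/2,1)$. For $y\in\mathcal O$, the function $t\mapsto F(ty)$ has positive derivative. It tends to $1$ as $t\to\infty$, and its limit at $0$ is at most $F_1(0)=1/2$. Hence there is a unique $\rho_q(y)>0$ such that

$$F\big(y/\rho_q(y)\big)=q.\tag{10}$$

The function $\rho_q$ is positively homogeneous. Since $F(y)\ge q$ forces $y\in\mathcal O$, we have $\{F\ge q\}=\{y\in\mathcal O:\rho_q(y)\ge1\}$.

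Write $\bar y:=y/\rho_q(y)$. The implicit function theorem gives

$$\nabla\rho_q(y)=\frac{\nabla F(\bar y)}{\bar y^\top\nabla F(\bar y)},$$

which is locally Lipschitz. We claim that $\rho_q$ is concave.

If $S$ is constant, $\{F\ge q\}$ is convex by (F1), and the claim follows by homogeneity. Otherwise $\log T=-\log S$ has a log-concave density. If $y$ is regular, then so is $\bar y$, and differentiating once more gives

$$v^\top\nabla^2\rho_q(y)v=\frac{\tilde v^\top\nabla^2F(\bar y)\tilde v}{\rho_q(y)\,\bar y^\top\nabla F(\bar y)},\qquad\tilde v:=v-\big(\nabla\rho_q(y)^\top v\big)\bar y.$$

Here $\nabla F(\bar y)^\top\tilde v=0$, so the expression is nonpositive by Proposition 11 i). The claim follows from (F4). Therefore $\{F\ge q\}$ is convex for every $q\in(1/2,1)$.

As a nested union of convex sets, $\{F>1/2\}$ is convex. Suppose that $F(y)\ge1/2$ and $\varepsilon>0$. The set $K(y+\varepsilon\mathbf 1)$ contains the $\varepsilon$-neighbourhood of the nonempty proper closed set $K(y)$. Every nonempty open set has positive probability, so $F(y+\varepsilon\mathbf 1)>1/2$. By continuity of $F$,

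$$\{F\ge1/2\}=\bigcap_{\varepsilon>0}\big(\{F>1/2\}-\varepsilon\mathbf 1\big),$$

and this set is convex.

For general $W$, a zero row only imposes $y_j\ge0$. A group of equal normalized rows acts as one row whose threshold is the minimum of their thresholds. This minimum is concave in $y$, and $F$ is nondecreasing in each coordinate. Convexity is therefore preserved. □

### B.2 Proof of Lemma 4

*Proof.* Let $\bar\rho:=\max_Y\rho_{p_0}$. If $q\in[p_0,p]$, $y\in Y$ and $F(y)\ge q$, then $1\le\rho_q(y)\le\bar\rho$. By (10),

$$F(y)-q=\int_1^{\rho_q(y)}s^{-2}\,y^\top\nabla F(y/s)\,ds.$$

The integrand is continuous and positive on the compact set $Y\times[1,\bar\rho]$. It therefore lies between constants $0<k_1\le k_2$ that do not depend on $q$, and

$$k_1(\rho_q(y)-1)\le F(y)-q\le k_2(\rho_q(y)-1).$$

Let $y_\alpha:=y(x+\alpha(x'-x))$. Concavity of $\rho_q$ gives $\rho_q(y_\alpha)-1\ge\alpha\big(\rho_q(y(x'))-1\big)\ge0$. Hence (2) holds with $\chi=k_1/k_2$. □

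## Appendix C Local model and uniform estimates

In the remaining appendices Assumption 1 holds, and $D>0$ is an upper bound on the diameter of $X$. Estimate (11) below is from [6, Lemma 6].

**Lemma 12 (Model).** *There is $\ell>0$, independent of $\nu$, such that*

$$|p-\varphi(x)-M_\nu(x)|\le\frac\ell2\|x-\hat x^\nu\|^2\qquad(x\in X).\tag{11}$$

*Problem* (MP-Pen) *has a unique stationary point, which is its minimizer. The same holds for* (MP-Feas) *when $\hat x^\nu\in\mathcal F$.*

*Proof.* By Lemma 1 and $v^\nu\in[0,1]^d$, the gradient of $p-\varphi-M_\nu$ is Lipschitz on $X$, uniformly in $\nu$. This function and its gradient vanish at $\hat x^\nu$, which gives (11).

Each $F_j$ is concave on $(0,\infty)$, so $M_\nu$ is convex on $X$. Both master problems therefore minimize a strongly convex function over a compact convex set containing $\hat x^\nu$. Their KKT points are minimizers.

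It remains to consider a Fritz John point of (MP-Feas) with zero objective multiplier. Such a point minimizes the strongly convex constraint function over $X$, with value zero. It is then the only feasible point, and hence the minimizer. □

**Proposition 13 (Quadratic growth).** *If $y(x^*)$ is irredundant for some $x^*\in X^*$, then*

$$\operatorname{dist}(x,X^*)^2\le C\,(c^\top x-f^*)\qquad(x\in\mathcal F).$$

*Proof.* Let $x\in\mathcal F$ and $\Delta:=c^\top x-f^*$. Note that $0\le\Delta\le\|c\|D$.

*Case 1: some $x'\in X^*$ has $\varphi(x')>p$.* Then $x'$ minimizes $c^\top x$ over $X$. By (F3), there is $\tilde x\in X$ with $c^\top\tilde x=f^*$ and $\|x-\tilde x\|\le C\Delta$. Since $\rho_p$ is Lipschitz on $Y$, we have $\rho_p(y(\tilde x))\ge1-C'\Delta$. Put

$$\alpha:=\min\Big\{1,\frac{C'\Delta}{\rho_p(y(x'))-1}\Big\}.$$

By concavity of $\rho_p$, the point $\tilde x+\alpha(x'-\tilde x)$ is feasible, and hence optimal. Thus $\operatorname{dist}(x,X^*)\le C\Delta$, which suffices because $\Delta$ is bounded.

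*Case 2: $\varphi=p$ on $X^*$.* Put $y^*:=y(x^*)$. For almost every $y$ near $y^*$, we have $v^\top\nabla^2F(y)v\le-\kappa\|v\|^2$ whenever $\nabla F(y)^\top v=0$. This follows from Proposition 11 ii), or from Lemma 9 if $S$ is constant.

Near $y^*$, the Hessian of $F$ is bounded and its gradient stays away from zero. Split an arbitrary $v$ into components orthogonal and parallel to $\nabla F(y)$. For a large constant $N$, this gives

$$v^\top\nabla^2F(y)v\le-\frac\kappa2\|v\|^2+N\big(\nabla F(y)^\top v\big)^2.$$

By (F4), $-e^{-NF}$ is strongly concave near $y^*$. Consequently,

$$\nabla F(y^*)^\top(y-y^*)\ge\kappa\|y-y^*\|^2\tag{12}$$

for all $y$ near $y^*$ with $F(y)\ge p$. With a smaller $\kappa$, (12) extends to all $y\in Y$ with $F(y)\ge p$. To see this, apply it to $y^*+t(y-y^*)$ for a small fixed $t>0$; this point lies in $\{F\ge p\}$ by Theorem 2.

Let $\mathcal T$ be the polyhedral tangent cone of $X$ at $x^*$. No $u\in\mathcal T$ satisfies both $c^\top u\le0$ and $\nabla\varphi(x^*)^\top u>0$. Otherwise $x^*+tu$ would be optimal with $\varphi>p$ for small $t>0$. By Farkas' lemma, there is $s\ge0$ such that $\nabla\varphi(x^*)^\top u\le s\,c^\top u$ for all $u\in\mathcal T$.

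Taking $u=x-x^*$ and using (12), we obtain $\kappa\|H(x-x^*)\|^2\le s\Delta$. The polyhedron $\{x'\in X:Hx'=Hx^*,\ c^\top x'=f^*\}$ is nonempty and lies in $X^*$. Hence (F3) gives

$$\operatorname{dist}(x,X^*)\le C\big(\|H(x-x^*)\|+\Delta\big)\le C'\sqrt\Delta.\qquad\square$$

Write $R_\nu:=\operatorname{dist}(\hat x^\nu,X^*)$, so that $R_\nu\le D$.

**Lemma 14 (Rates).** *Suppose that $\Delta_\nu\ge0$, and that there are positive constants $\kappa_1,\kappa_2,C_1,\alpha_0$ such that, for all $\nu$,*

$$\Delta_\nu-\Delta_{\nu+1}\ge\kappa_1\alpha\Delta_\nu-C_1\alpha^2R_\nu^2\qquad(0\le\alpha\le\alpha_0),\tag{13}$$

$$\Delta_\nu-\Delta_{\nu+1}\ge\kappa_2\|\hat x^{\nu+1}-\hat x^\nu\|^2.\tag{14}$$

*Then $\Delta_\nu\le C/\nu$ for $\nu\ge1$. If also $R_\nu^2\le C_2\Delta_\nu$ for all $\nu$, then $\|\hat x^\nu-\bar x\|\le C\eta^\nu$ for some $\bar x\in X^*$ and $\eta\in(0,1)$.*

*Proof.* The sequence $(\Delta_\nu)$ is nonincreasing, and we may assume $\Delta_0>0$. Take $\alpha=\varepsilon\Delta_\nu$ in (13), with $\varepsilon:=\min\{\alpha_0/\Delta_0,\ \kappa_1/(2C_1D^2)\}$. Then $\Delta_\nu-\Delta_{\nu+1}\ge\kappa_1\varepsilon\Delta_\nu^2/2$. As long as $\Delta_{\nu+1}>0$, this gives $1/\Delta_{\nu+1}\ge1/\Delta_\nu+\kappa_1\varepsilon/2$. The first claim follows.

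For the second claim, take $\alpha=\min\{\alpha_0,\ 1/\kappa_1,\ \kappa_1/(2C_1C_2)\}$. Then $\Delta_{\nu+1}\le\eta^2\Delta_\nu$, where $\eta^2:=1-\kappa_1\alpha/2$. By (14), $\|\hat x^{\nu+1}-\hat x^\nu\|\le C\eta^\nu$. Summing shows that the centers converge at the stated rate. The limit lies in $X^*$ because $R_\nu\to0$. □

## Appendix D Feasible method: convergence analysis

*Proof of Theorem 6.* The acceptance test keeps the centers feasible, so the trial points exist by Lemma 12.

*Null steps.* We argue as in [6, Proposition 8]. By (11), a trial point is feasible whenever $\ell_k\ge\ell$. Hence every run of null steps is finite, and $\ell_k\le\bar\ell:=\max\{\ell_0,\ell_{\max},\beta\ell\}$ for all $k$.

*Serious steps.* Put $\Delta_\nu:=c^\top\hat x^\nu-f^*$. Since $\hat x^\nu$ is feasible for (MP-Feas), inequality (14) holds with $\kappa_2=\delta/2$.

To prove (13), take $\chi$ from Lemma 4 with $p_0=p$, and set

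$$\hat\ell:=\ell+\bar\ell,\qquad\alpha_0:=\min\Big\{1,\frac{\chi\sigma}{2\hat\ell D^2}\Big\}.$$

Let $x_\nu^*$ be a point of $X^*$ nearest to $\hat x^\nu$. For $\alpha\in[0,\alpha_0]$, define

$$x_\alpha:=\hat x^\nu+\alpha(x_\nu^*-\hat x^\nu),\qquad\alpha':=\frac{2\hat\ell\alpha^2R_\nu^2}{\chi\sigma},\qquad x':=x_\alpha+\alpha'(x^s-x_\alpha).$$

The choice of $\alpha_0$ gives $\alpha'D\le\alpha R_\nu$. Hence $\alpha'\le1$ and $\|x'-\hat x^\nu\|\le2\alpha R_\nu$.

By Theorem 2, $x_\alpha$ is feasible. So (2) with $q=p$ gives $\varphi(x')\ge p+\chi\sigma\alpha'$. By (11),

$$M_\nu(x')+\frac{\ell_k}2\|x'-\hat x^\nu\|^2\le-\chi\sigma\alpha'+2\hat\ell\alpha^2R_\nu^2=0.$$

Thus $x'$ is feasible for (MP-Feas). Comparing objective values, we find

$$c^\top x^{k+1}-f^*\le(1-\alpha)\Delta_\nu+\Big(2\delta+\frac{2\hat\ell\|c\|D}{\chi\sigma}\Big)\alpha^2R_\nu^2.\tag{15}$$

At a serious step, this is (13) with $\kappa_1=1$.

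*Conclusion.* If the method stops, the left side of (15) equals $\Delta_\nu$. Letting $\alpha\downarrow0$ then gives $\Delta_\nu=0$, which proves i). Lemma 14 gives the rate in ii). Cluster points are feasible and have cost $f^*$, by continuity. Item iii) follows from Proposition 13 and Lemma 14. □

## Appendix E Penalty method: convergence analysis

*Proof of Theorem 7.* Let $p_1:=\min\{p,\varphi(x^0)\}$ and $p_0:=(p_1+1/2)/2$. Take $\chi$ from Lemma 4 for this $p_0$, and set

$$\kappa_0:=\frac D{\chi\sigma},\qquad\bar r:=\|c\|\max\Big\{\frac D{p_1-p_0},\frac{2\kappa_0}\chi\Big\}.$$

Fix $r>\bar r$. Write $e_\nu:=[p-\varphi(\hat x^\nu)]_+$ and $\Delta_\nu:=\psi_r(\hat x^\nu)-f^*$. The trial points exist by Lemma 12. The acceptance test gives (14) with $\kappa_2=\gamma/2$.

*Location of the centers.* Since $\psi_r(\hat x^\nu)\le\psi_r(x^0)$, we have $e_\nu\le p-p_1+\|c\|D/r\le p-p_0$. Thus $\varphi(\hat x^\nu)\ge p_0$ for all $\nu$.

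If $e_\nu>0$, apply (2) with $x=\hat x^\nu$, $x'=x^s$, $q=\varphi(\hat x^\nu)$ and $\alpha=\min\{1,e_\nu/(\chi\sigma)\}$. This produces a point $\tilde x^\nu\in\mathcal F$ with $\|\tilde x^\nu-\hat x^\nu\|\le\kappa_0e_\nu$. If $e_\nu=0$, take $\tilde x^\nu=\hat x^\nu$. Since $\kappa_0\|c\|\le\chi r/2$, we obtain

$$c^\top\hat x^\nu-f^*\ge-\frac{\chi r}2e_\nu,\qquad\Delta_\nu\ge\frac r2e_\nu,\qquad|c^\top\hat x^\nu-f^*|\le\Delta_\nu,\qquad c^\top\tilde x^\nu-f^*\le\Delta_\nu.\tag{16}$$

*Null steps.* We argue as in [6, Proposition 11]. By (11),

$$|\psi_r(x)-\psi^M_{r,\nu}(x)|\le\frac{r\ell}2\|x-\hat x^\nu\|^2\qquad(x\in X).\tag{17}$$

Comparing $x^{k+1}$ with $\hat x^\nu$ in (MP-Pen) shows that the trial point is accepted whenever $r(\mu_k-\ell)\ge\gamma$. Hence every run of null steps is finite, and $\mu_k\le\bar\mu:=\max\{\mu_0,\mu_{\max},\beta(\ell+\gamma/r)\}$ for all $k$.

*Serious steps.* For $\alpha\in[0,1]$, define $x_\alpha$ as in Appendix D. Inequality (2), with $q=\min\{p,\varphi(\hat x^\nu)\}$, gives $[p-\varphi(x_\alpha)]_+\le(1-\chi\alpha)e_\nu$. Therefore

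$$\psi_r(x_\alpha)\le\psi_r(\hat x^\nu)-\alpha\big(c^\top\hat x^\nu-f^*+\chi re_\nu\big)\le\psi_r(\hat x^\nu)-\frac\chi2\alpha\Delta_\nu.$$

To check the second inequality, suppose first that $c^\top\hat x^\nu\ge f^*$. The term in parentheses is then at least $\chi\Delta_\nu$. Otherwise $\Delta_\nu\le re_\nu$, and by (16) that term is at least $\chi re_\nu/2$.

Now compare $x^{k+1}$ with $x_\alpha$ in (MP-Pen), and use (17) at both points:

$$\psi_r(x^{k+1})\le\psi_r(\hat x^\nu)-\frac\chi2\alpha\Delta_\nu+\frac{r(\ell+\bar\mu)}2\alpha^2R_\nu^2+\frac{r\ell}2\|x^{k+1}-\hat x^\nu\|^2.\tag{18}$$

At a serious step, the last term is at most $(r\ell/\gamma)(\Delta_\nu-\Delta_{\nu+1})$. Hence

$$\Big(1+\frac{r\ell}\gamma\Big)(\Delta_\nu-\Delta_{\nu+1})\ge\frac\chi2\alpha\Delta_\nu-\frac{r(\ell+\bar\mu)}2\alpha^2R_\nu^2,$$

which is (13).

*Conclusion.* If the method stops, letting $\alpha\downarrow0$ in (18) gives $\Delta_\nu=0$. By (16), the center is then feasible and optimal, which proves i). Lemma 14 and (16) prove ii).

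Under irredundancy, apply Proposition 13 at $\tilde x^\nu$. By (16),

$$R_\nu\le\kappa_0e_\nu+\operatorname{dist}(\tilde x^\nu,X^*)\le\frac{2\kappa_0}r\Delta_\nu+\sqrt{C\Delta_\nu}.$$

Since $\Delta_\nu\le\Delta_0$, we get $R_\nu^2\le C_2\Delta_\nu$. Lemma 14 then proves iii). □
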